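\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}

\title{Maximization of Submodular and Linear Sums\\ via the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The sum of a non-negative monotone submodular function and a linear function can be maximized over any solvable polytope while keeping a $1 - 1/e$ fraction of the first component and all of the second. If monotonicity is dropped, no positive constant can replace $1 - 1/e$. We show that a guarantee of this kind nevertheless holds for every submodular function, provided that its linear component is taken to be its Shapley value. Specifically, let $f$ be a submodular function, possibly non-monotone and negative, with multilinear extension $F$ and Shapley value $\sigma_f$. We give a randomized polynomial time algorithm that finds, in any solvable polytope, a vector $x$ obeying $\bE[F(x)] \geq \frac{1}{2}[f(OPT) + f(\varnothing) + \sigma_f(OPT)]$ up to a small additive error. Adding a linear function to $f$ causes no further loss, and the constant $1/2$ is optimal in the value oracle model.

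As a consequence, we get a $(1/2 - \eps)$-approximation for maximizing a non-negative symmetric submodular function over the independent sets or the bases of a matroid. This matches the hardness of the unconstrained problem. We also get the optimal ratio $1 - c/2 - \eps$ under a matroid constraint for functions whose curvature, when measured using the Shapley value, is at most $c \in (0, 1]$.

\medskip

\noindent \textbf{Keywords:} submodular maximization, Shapley value, symmetric functions, curvature
\end{abstract}
\thispagestyle{empty}
\clearpage
\setcounter{page}{1}

\section{Introduction}

Many algorithms for constrained submodular maximization work by approximately solving the multilinear relaxation and rounding its solution. For a non-negative monotone objective, the continuous greedy algorithm~\cite{CCPV11} solves this relaxation up to a ratio of $1 - 1/e$ over every solvable polytope, and this ratio is optimal~\cite{NW78}.\footnote{A function $f\colon 2^\cN \to \bR$ is \emph{submodular} if $f(S) + f(T) \geq f(S \cup T) + f(S \cap T)$ for all $S, T \subseteq \cN$. It is \emph{monotone} if adding elements never decreases its value, and \emph{symmetric} if $f(S) = f(\cN \setminus S)$ for all $S$. We call a polytope \emph{solvable} when an efficient procedure for maximizing linear functions over it is available.} Sviridenko et al.~\cite{SVW17} showed that one can do better when a part of the objective is linear. Given a non-negative monotone submodular function $g$ and a linear function $\ell$ of arbitrary signs, they obtain a solution worth $(1 - 1/e) \cdot g(OPT) + \ell(OPT)$, up to a small error. Feldman~\cite{F21} gave a much simpler algorithm with the same guarantee, which needs no guessing and optimizes linear functions only over the input polytope.

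Several later works studied such sums when $g$ is non-negative but not monotone~\cite{BF22,LYG21,Q22}. Their guarantees either lose a part of the linear component or restrict its sign, and some concession of this kind is necessary. Qi~\cite{Q22} showed that, under a matroid constraint, an efficient algorithm that keeps all of $\ell(OPT)$ cannot guarantee any constant fraction of $g(OPT)$. Similarly, no constant ratio is possible over the bases of a matroid even when $\ell = 0$~\cite{V13}.

The starting point of this work is that the split of a submodular objective $f$ into the components $g$ and $\ell$ is not unique, since any linear function can be moved from one component to the other. The above hardness results show that it is not enough to pick a split in which $g$ is non-negative. One can always make $g$ monotone by letting $\ell_u$ be the marginal contribution of the element $u$ to all the other elements. However, this choice can be very wasteful. If $f$ is the cut function of a graph, then the resulting guarantee is at most $(1 - 2/e) \cdot f(OPT)$, and it is negative for the bisection of a large clique. This raises the following question. \emph{What is the right linear component of a general submodular function, and how well can the rest of the function be approximated when this component is kept in full?}

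\subsection{Our Results}

We show that the Shapley value gives an answer to this question. The Shapley value $\sigma_f(u)$ of an element $u$ is its expected marginal contribution to the elements preceding it in a uniformly random order~\cite{S53}. These values define a linear function $\sigma_f$, and the remainder $f - f(\varnothing) - \sigma_f$ is non-negative whenever $f$ is submodular. Our main result (Theorem~\ref{thm:main_result}) is that one can keep half of this remainder together with all of the linear function. In other words, for every submodular function $f$ and solvable polytope $P$, we efficiently find a random vector $x \in P$ such that
\begin{equation} \label{eq:intro}
	\bE[F(x)] \geq \tfrac{1}{2} \cdot [f(S) + f(\varnothing) + \sigma_f(S)]
	\qquad \text{for every feasible set $S$,}
\end{equation}
up to a small additive error, where $F$ is the multilinear extension of $f$. The function need not be monotone or non-negative, and the polytope need not be down-closed. If the objective has an additional non-negative monotone submodular component, given by a separate oracle, then the same vector also collects a $1 - 1/e$ fraction of that component. Thus, the theorem includes the guarantee of~\cite{F21,SVW17} as a special case. It has the following consequences.

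\begin{itemize}
	\item \textbf{Symmetric functions.} The Shapley value of a symmetric function, such as the cut function of a hypergraph or mutual information, is zero. Hence, for a non-negative symmetric submodular function $h$ and any linear function $\ell$ we get $\frac{1}{2} h(OPT) + \ell(OPT)$, up to the additive error, over every solvable polytope. For $\ell = 0$ this yields a $(1/2 - \eps)$-approximation over the independent sets or the bases of a matroid. The ratio $1/2$ cannot be improved even in the absence of a constraint~\cite{FMV11}.

	For independent sets, the best ratio we know of that exploits symmetry is $(1 - e^{-2})/2 \approx 0.432$~\cite{F17}. It was recently overtaken by algorithms for general non-negative functions, but no such algorithm can reach $0.471$ (see Section~\ref{sec:related}). For the bases of a general matroid, the best previous ratio we know of is $1/3 - \eps$~\cite{LMNS10}.

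	\item \textbf{Curvature.} The usual curvature compares the largest marginal contribution of an element with its smallest one. Replacing the smallest contribution with the Shapley value gives a parameter that we call the Shapley curvature. For functions of Shapley curvature at most $c \in (0, 1]$, monotone or not, we get the ratio $1 - c/2 - \eps$ subject to a matroid constraint. This is optimal for every such $c$, and it is optimal even for monotone functions when $c \leq 1/2$.

	\item \textbf{Arbitrary submodular functions.} Let $I_f(S) = f(S) + f(\cN \setminus S) - f(\varnothing) - f(\cN)$. When $f$ is an entropy function, this is the mutual information between $S$ and its complement. For every submodular function and solvable polytope we get $f(OPT) - \frac{1}{2} I_f(OPT)$, up to the additive error, and the constant $1/2$ is again optimal.

	\item \textbf{Correlation gap.} Making the elements of a random set independent, while keeping their marginal probabilities, preserves at least half of the expected value of any non-negative symmetric submodular function.
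\end{itemize}

All the optimality claims refer to algorithms making subexponentially many value queries. We do not determine the optimal ratio for \emph{monotone} functions of Shapley curvature $c \in (1/2, 1)$.

Our algorithm is a projected ascent. The direction of ascent at a point $x$ mixes derivatives of $F$ taken along the three sides of the triangle whose corners are $\mathbf{0}$, $x$ and $\one$. The two sides that meet at $x$ bound the loss incurred by moving from any set to $x$, as in the analysis of the double greedy algorithm~\cite{BFNS15}. This bound leaves over a term that measures the marginal contributions of the elements in a random order biased by $x$, where each element $u$ is weighted by $x_u$. The key step is to show that removing the bias can only decrease this term. Intuitively, the bias moves heavy elements ahead of light ones, and by submodularity an element contributes more when it comes earlier. The unbiased order corresponds to the third side of the triangle, which is how the Shapley value enters.

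\subsection{Additional Related Work} \label{sec:related}

For general non-negative submodular functions under a matroid constraint, Aggarwal and Du~\cite{AD26} obtained the ratio $2\sqrt{3} - 3 \approx 0.464$. Feldman and Kuhnle~\cite{FK26} proved a hardness of $8/17 < 0.471$, which was slightly improved by Aggarwal and Lu~\cite{AL26}, and Chen et al.~\cite{CGLSZ26} characterized the optimal ratio. Together with these works, our result shows that symmetric functions are strictly easier than general ones under a matroid constraint. Without a constraint, the optimal ratio is $1/2$ for both classes~\cite{BFNS15,FMV11}.

The algorithms of~\cite{AD26,AL26,CGLSZ26} prove an inequality that is linear in the unknown optimal solution, and then apply online gradient ascent~\cite{Z03}. We follow the same scheme, which was used earlier for monotone functions~\cite{HSK17,ZDCHY22}. In that scheme one may output a modified version of the current point. A useful feature of our inequality is that it bounds the value of the current point itself, which is what lets us handle arbitrary polytopes and linear functions. Our treatment of the monotone component (Lemma~\ref{lem:monotone}) is not new. It uses the exponential weights found in~\cite{F21,FW14}, in the form they take in~\cite{MFK21,ZDCHY22}.

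Curvature was introduced by Conforti and Cornu\'{e}jols~\cite{CC84}, and the optimal ratio for monotone functions of curvature $\kappa$ under a matroid constraint is $1 - \kappa/e$~\cite{SVW17}. The Shapley curvature $c$ never exceeds $\kappa$, but neither of the ratios $1 - \kappa/e$ and $1 - c/2$ dominates the other. For example, the function counting the edges covered by a set of vertices has $\kappa = 1$ and $c = 1/2$, so for it we recover the ratio $3/4$ of Ageev and Sviridenko~\cite{AS04}, up to $\eps$. Chen and Kuhnle~\cite{CK26} extended curvature to non-monotone and negative functions in a different way, and used it to analyze a greedy algorithm.

\section{Preliminaries} \label{sec:preliminaries}

This section fixes notation, lists the basic properties of the Shapley value and states our main theorem.

The ground set $\cN$ has $n$ elements. We write $S + u$ for $S \cup \{u\}$, $S - u$ for $S \setminus \{u\}$ and $f(u \mid S)$ for $f(S + u) - f(S)$. The characteristic vector of a set $S$ is $\one_S$, and $\one = \one_\cN$. A linear function $\ell$ is identified with its vector of coefficients, so that $\ell(x) = \ell \cdot x$ and $\ell(S) = \ell \cdot \one_S$. All norms are Euclidean.

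For $x \in [0, 1]^\cN$, let $\RSet(x)$ be a set that includes each element $u$ independently with probability $x_u$. The multilinear extension of $f$ is the polynomial $F(x) = \bE[f(\RSet(x))]$, and its partial derivatives are $\partial_u F(x) = \bE[f(u \mid \RSet(x) - u)]$. When $f$ is submodular, $\partial_u \partial_v F(x) \leq 0$ for all $u, v \in \cN$ and $x \in [0, 1]^\cN$~\cite{CCPV11}. Consequently,
\begin{equation} \label{eq:antitone}
	\partial_u F(x) \geq \partial_u F(y)
	\qquad \text{whenever $\mathbf{0} \leq x \leq y \leq \one$.}
\end{equation}

A uniformly random order of $\cN$ can be generated by giving the elements independent uniform arrival times in $[0, 1]$. Conditioning on the arrival time of $u$ gives Owen's formula~\cite{O72} for the Shapley value,
\[
	\sigma_f(u) = \int_0^1 \partial_u F(t \cdot \one) \, dt
	\enspace.
\]
We treat $\sigma_f$ as a linear function whose coefficients are these values. The following facts are standard.

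\begin{observation} \label{obs:shapley}
For every set function $f$,
\begin{enumerate}
	\item[(a)] $\sigma_{f + \ell} = \sigma_f + \ell$ for every linear function $\ell$;
	\item[(b)] if $f$ is symmetric, then $\sigma_f = 0$;
	\item[(c)] if $f$ is submodular, then $f(\cN) - f(\cN \setminus S) \leq \sigma_f(S) \leq f(S) - f(\varnothing)$ for every $S \subseteq \cN$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) is immediate. If $f$ is symmetric, then $F(x) = F(\one - x)$, and so $\partial_u F(t \cdot \one) = -\partial_u F((1 - t) \cdot \one)$, which gives (b). For (c), fix any order. By submodularity, deleting the elements outside of $S$ from the order can only increase the marginal contributions of the elements of $S$, and after the deletion these contributions add up to $f(S) - f(\varnothing)$. This proves the upper bound. The lower bound follows by applying the upper bound to $\cN \setminus S$, since $\sigma_f(\cN) = f(\cN) - f(\varnothing)$.
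\end{proof}

The input to our problem is a non-negative monotone submodular function $g$, an arbitrary submodular function $h\colon 2^\cN \to \bR$, a linear function $\ell$ and a non-empty solvable polytope $P \subseteq [0, 1]^\cN$. The goal is to maximize $G(x) + H(x) + \ell(x)$ over $P$, where $G$ and $H$ are the multilinear extensions of $g$ and $h$. Each one of $g$ and $h$ is accessed through its own value oracle. We count an oracle call, an arithmetic operation or the drawing of a random number as a single step.

An element $u$ is \emph{free} if the coordinate $x_u$ is not constant over $P$. The free elements can be found using $2n$ linear optimizations. Let $m$ be the maximum of
\[
	g(u \mid \varnothing) + h(u \mid \varnothing) - h(u \mid \cN - u)
\]
over the free elements $u$ (or $0$ if there are none). Like the error term of~\cite{F21}, the value $m$ does not depend on the linear component. Finally, the value that we aim to match for a set $S$ is
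\[
	V(S) \triangleq (1 - e^{-1}) \cdot g(S) + \tfrac{1}{2} \cdot [h(S) + h(\varnothing) + \sigma_h(S)] + \ell(S)
	\enspace.
\]

\begin{theorem} \label{thm:main_result}
There is a randomized algorithm for the above problem that, given $\eps \in (0, 1)$, runs in time polynomial in $n$ and $1/\eps$ and outputs a vector $x \in P$ such that
\[
	\bE[G(x) + H(x) + \ell(x)] \geq V(S) - \eps m
	\qquad \text{for every set $S$ with $\one_S \in P$.}
\]
More generally, $V(S)$ can be replaced with $\bE[V(O)]$ for any random set $O$ obeying $\bE[\one_O] \in P$. The algorithm accesses $P$ only by maximizing linear functions over it.
\end{theorem}

Inequality~\eqref{eq:intro} is the case $g = 0$, $\ell = 0$ and $h = f$ of this theorem. Note also that, by Observation~\ref{obs:shapley}(a), replacing $h$ with $h + \ell$ and $\ell$ with $0$ does not change the objective, $V$ or $m$. Therefore, we assume $\ell = 0$ throughout the proof of the theorem.

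\section{Algorithm} \label{sec:algorithm}

In this section we prove Theorem~\ref{thm:main_result} under two simplifying assumptions: that integrals of derivatives of $G$ and $H$ can be evaluated exactly, and that we can compute Euclidean projections onto $P$. The lemmata of this section do not depend on these assumptions, and Appendix~\ref{app:formal} uses them to prove the theorem as stated.

For a vector $x \in [0, 1]^\cN$ and an element $u$, let
\[
	a_u(x) \triangleq \int_0^1 \partial_u H(tx) \, dt
	\qquad \text{and} \qquad
	b_u(x) \triangleq \int_0^1 \partial_u H(tx + (1 - t) \cdot \one) \, dt
	\enspace.
\]
These are the averages of $\partial_u H$ over the segments joining $x$ to $\mathbf{0}$ and to $\one$. The weight that our algorithm assigns to $u$ at the point $x$ is
\[
	w_u(x) \triangleq \int_0^1 e^{t - 1} \cdot \partial_u G(tx) \, dt + \frac{(1 - x_u) \cdot a_u(x) + x_u \cdot b_u(x) + \sigma_h(u)}{2}
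	\enspace.
\]
Let $q$ be the vector defined by $q_u = h(u \mid \cN - u)$. The first term of $w_u(x)$ lies in $[0, g(u \mid \varnothing)]$, and the second term is an average of marginal contributions of $u$ with respect to $h$. Hence,
\begin{equation} \label{eq:range}
	q_u \leq w_u(x) \leq q_u + m
	\qquad \text{for every free element $u$.}
\end{equation}
Our algorithm appears as Algorithm~\ref{alg:ascent}. Its output clearly belongs to $P$.

\begin{algorithm}[h]
\caption{\textsf{Shapley Ascent}($g, h, P, \eps$)} \label{alg:ascent}
\DontPrintSemicolon
Let $y^{(1)}$ be a vector of $P$ maximizing $q \cdot y^{(1)}$. If $m = 0$, return this vector.\\
Let $\eta \gets \eps / (2nm)$ and $T \gets \lceil 4n^2 / \eps^2 \rceil$.\\
\For{$i = 1$ \KwTo $T$}
{
	Let $d^{(i)}_u \gets w_u(y^{(i)})$ for every free element $u$, and $d^{(i)}_u \gets q_u$ for every other element.\\
	Let $y^{(i + 1)}$ be the projection of $y^{(i)} + \eta \cdot d^{(i)}$ onto $P$.
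}
\Return{$y^{(i)}$ for a uniformly random $i \in \{1, \dotsc, T\}$}.
\end{algorithm}

The bulk of the analysis shows that, whenever the value of $x$ is less than $V(S)$, the vector $w(x)$ points towards $\one_S$. In the next four lemmata $x$ is an arbitrary vector in $[0, 1]^\cN$ and $S$ is an arbitrary set, and we write $a_u$ and $b_u$ for $a_u(x)$ and $b_u(x)$. The first lemma bounds the change in $H$ on the way from $\one_S$ to $x$. It is a continuous form of the argument behind double greedy~\cite{BFNS15}.

\begin{lemma} \label{lem:double_greedy}
\[
	H(x) - h(S) \geq \sum_{u \notin S} x_u b_u - \sum_{u \in S} (1 - x_u) a_u
	\enspace.
\]
\end{lemma}
\begin{proof}
Let $z(t) = tx + (1 - t) \cdot \one_S$. By the chain rule,
\[
	H(x) - h(S) = \int_0^1 \Big[ \sum_{u \notin S} x_u \cdot \partial_u H(z(t)) - \sum_{u \in S} (1 - x_u) \cdot \partial_u H(z(t)) \Big] dt
	\enspace.
\]
Since $tx \leq z(t) \leq tx + (1 - t) \cdot \one$, Inequality~\eqref{eq:antitone} gives
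\[
	\partial_u H(tx + (1 - t) \cdot \one) \leq \partial_u H(z(t)) \leq \partial_u H(tx)
	\enspace.
\]
The lemma follows by using the lower bound in the first sum and the upper bound in the second.
\end{proof}

The next lemma is the key step. The expression $x_u a_u + (1 - x_u) b_u$ appearing in it is the expected marginal contribution of $u$ in a random order that lists $\RSet(x)$ first, and is uniform within $\RSet(x)$ and within its complement.

\begin{lemma} \label{lem:triangle}
\[
	\sum_{u \in \cN} x_u \cdot [x_u a_u + (1 - x_u) b_u] \geq \sigma_h \cdot x
	\enspace.
\]
\end{lemma}
\begin{proof}
For $r, s \in [0, 1]$, let $z(r, s) = rx + s(\one - x) \in [0, 1]^\cN$, and define
\[
	A(r, s) = \sum_{u \in \cN} x_u^2 \cdot \partial_u H(z(r, s))
	\qquad \text{and} \qquad
	B(r, s) = \sum_{u \in \cN} x_u (1 - x_u) \cdot \partial_u H(z(r, s))
	\enspace.
\]
We have $z(r, 0) = rx$ and $z(1, s) = (1 - s)x + s \cdot \one$, so the left hand side of the lemma equals $\int_0^1 A(r, 0) \, dr + \int_0^1 B(1, s) \, ds$. We also have $z(t, t) = t \cdot \one$, so the right hand side equals $\int_0^1 [A(t, t) + B(t, t)] \, dt$. The difference between the two sides is therefore
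\[
	\int_0^1 [B(1, s) - B(s, s)] \, ds - \int_0^1 [A(r, r) - A(r, 0)] \, dr
	=
	\iint_{0 \leq s \leq r \leq 1} \left[ \frac{\partial B}{\partial r} - \frac{\partial A}{\partial s} \right] dr \, ds
	\enspace.
\]
It remains to show that the last integrand is non-negative. Let $H_{uv}$ denote $\partial_u \partial_v H(z(r, s))$. Then,
\begin{align*}
	\frac{\partial B}{\partial r} - \frac{\partial A}{\partial s}
	={} &
	\sum_{u, v \in \cN} H_{uv} \cdot [x_u (1 - x_u) x_v - x_u^2 (1 - x_v)]\\
	={} &
	\sum_{u, v \in \cN} H_{uv} \cdot x_u (x_v - x_u)
	=
	-\frac{1}{2} \sum_{u, v \in \cN} H_{uv} \cdot (x_u - x_v)^2
	\geq
	0
	\enspace,
\end{align*}
where the last equality holds since $H_{uv} = H_{vu}$, and the inequality holds since $H_{uv} \leq 0$ by the submodularity of $h$.
\end{proof}

For the monotone component we use the following known lemma~\cite{MFK21,ZDCHY22}, whose short proof we include.

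\begin{lemma} \label{lem:monotone}
\[
	G(x) + \int_0^1 e^{t - 1} \cdot \nabla G(tx) \cdot (\one_S - x) \, dt \geq (1 - e^{-1}) \cdot g(S)
	\enspace.
\]
\end{lemma}
\begin{proof}
By the monotonicity and submodularity of $g$,
\[
	\nabla G(tx) \cdot \one_S
	\geq
	\sum_{u \in S} \bE[g(u \mid \RSet(tx))]
	\geq
	\bE[g(S \cup \RSet(tx))] - G(tx)
	\geq
	g(S) - G(tx)
	\enspace.
\]
Thus, the integrand in the lemma is at least $e^{t - 1} \cdot g(S) - \frac{d}{dt}[e^{t - 1} \cdot G(tx)]$. The integral of this expression is $(1 - e^{-1}) \cdot g(S) - G(x) + e^{-1} \cdot g(\varnothing)$, and $g(\varnothing)$ is non-negative.
\end{proof}

We can now combine the three lemmata.

\begin{lemma} \label{lem:key}
$G(x) + H(x) + w(x) \cdot (\one_S - x) \geq V(S)$.
\end{lemma}
\begin{proof}
Let $p$ be the vector defined by $p_u = (1 - x_u) a_u + x_u b_u$. With this notation, Lemma~\ref{lem:double_greedy} reads
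\[
	H(x) - h(S) \geq \sum_{u \in \cN} x_u b_u - p \cdot \one_S
	\enspace.
\]
Integrating along the segment from $\mathbf{0}$ to $x$ gives $H(x) - h(\varnothing) = \sum_{u \in \cN} x_u a_u$. We add this equality to the last inequality and use the identity $a_u + b_u = p_u + [x_u a_u + (1 - x_u) b_u]$ to get
\begin{align*}
	2H(x) - h(S) - h(\varnothing)
	\geq{} &
	p \cdot (x - \one_S) + \sum_{u \in \cN} x_u \cdot [x_u a_u + (1 - x_u) b_u]\\
	\geq{} &
	p \cdot (x - \one_S) + \sigma_h \cdot x
	=
	(p + \sigma_h) \cdot (x - \one_S) + \sigma_h(S)
	\enspace,
\end{align*}
where the second inequality is Lemma~\ref{lem:triangle}. Rearranging,
\[
	H(x) + \tfrac{1}{2} (p + \sigma_h) \cdot (\one_S - x) \geq \tfrac{1}{2} \cdot [h(S) + h(\varnothing) + \sigma_h(S)]
	\enspace.
\]
Adding the inequality of Lemma~\ref{lem:monotone} completes the proof.
\end{proof}

It remains to show that the term involving $w$ is small on average over the iterations. This is the usual analysis of online gradient ascent~\cite{Z03}, arranged so that the magnitude of $q$ plays no role. For use in Appendix~\ref{app:formal}, we allow an error $\delta$ in the projections.

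\begin{lemma} \label{lem:regret}
Let $\eta > 0$ and $\delta \geq 0$. Assume that $y^{(1)}, \dotsc, y^{(T + 1)} \in P$, that $y^{(1)}$ maximizes $q \cdot y^{(1)}$ over $P$, and that for every $1 \leq i \leq T$ we have $d^{(i)} - q \in [0, m]^\cN$ and
\begin{equation} \label{eq:projection}
	(y^{(i)} + \eta \cdot d^{(i)} - y^{(i + 1)}) \cdot (o - y^{(i + 1)}) \leq \delta
	\qquad \text{for all $o \in P$.}
\end{equation}
Then, for every $o \in P$,
\[
	\frac{1}{T} \sum_{i = 1}^T d^{(i)} \cdot (o - y^{(i)}) \leq \frac{n}{2 \eta T} + \frac{\eta n m^2}{2} + \frac{\delta}{\eta}
	\enspace.
\]
\end{lemma}
\begin{proof}
Let $\Delta^{(i)} = y^{(i + 1)} - y^{(i)}$. By Inequality~\eqref{eq:projection},
\[
	\eta \cdot d^{(i)} \cdot (o - y^{(i + 1)})
	\leq
	\delta + \Delta^{(i)} \cdot (o - y^{(i + 1)})
	=
	\delta + \frac{\|o - y^{(i)}\|^2 - \|o - y^{(i + 1)}\|^2 - \|\Delta^{(i)}\|^2}{2}
	\enspace.
\]
Since $\|d^{(i)} - q\|^2 \leq nm^2$, we also have
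\[
	\eta \cdot d^{(i)} \cdot \Delta^{(i)}
	=
	\eta \cdot q \cdot \Delta^{(i)} + \eta \cdot (d^{(i)} - q) \cdot \Delta^{(i)}
	\leq
	\eta \cdot q \cdot \Delta^{(i)} + \frac{\eta^2 n m^2 + \|\Delta^{(i)}\|^2}{2}
	\enspace.
\]
Adding the two inequalities and summing over $i$ yields
\[
	\eta \sum_{i = 1}^T d^{(i)} \cdot (o - y^{(i)})
	\leq
	T\delta + \frac{\|o - y^{(1)}\|^2}{2} + \frac{T \eta^2 n m^2}{2} + \eta \cdot q \cdot (y^{(T + 1)} - y^{(1)})
	\enspace.
\]
The last term is non-positive by the choice of $y^{(1)}$, and $\|o - y^{(1)}\|^2 \leq n$. Dividing by $\eta T$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main_result} under the simplifying assumptions]
Fix a random set $O$ such that $o = \bE[\one_O]$ belongs to $P$. Applying Lemma~\ref{lem:key} with $S = O$ and taking the expectation over $O$, we get
\begin{equation} \label{eq:key_expected}
	G(y) + H(y) \geq \bE[V(O)] - w(y) \cdot (o - y)
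	\qquad \text{for all $y \in P$.}
\end{equation}
Only free elements contribute to $w(y) \cdot (o - y)$ because both $o$ and $y$ are in $P$. If $m = 0$, then~\eqref{eq:range} gives $w(y^{(1)}) \cdot (o - y^{(1)}) = q \cdot (o - y^{(1)}) \leq 0$, and we are done.

Otherwise, $w(y^{(i)}) \cdot (o - y^{(i)}) = d^{(i)} \cdot (o - y^{(i)})$ for every $i$. A Euclidean projection obeys~\eqref{eq:projection} with $\delta = 0$, and $d^{(i)} - q \in [0, m]^\cN$ by~\eqref{eq:range}. Thus, Lemma~\ref{lem:regret} applies, and averaging~\eqref{eq:key_expected} over the iterations gives
\[
	\frac{1}{T} \sum_{i = 1}^T [G(y^{(i)}) + H(y^{(i)})]
	\geq
	\bE[V(O)] - \frac{n}{2 \eta T} - \frac{\eta n m^2}{2}
	\geq
	\bE[V(O)] - \frac{\eps m}{4} - \frac{\eps m}{4}
	\enspace.
\]
The leftmost side is the expected value of the output.
\end{proof}

\section{Consequences} \label{sec:consequences}

In this section we derive the results listed in the introduction. Unless stated otherwise, Theorem~\ref{thm:main_result} is applied with $g = 0$, $\ell = 0$ and $h = f$. We begin with two results that hold for every solvable polytope.

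\begin{corollary} \label{cor:polytopes}
For every solvable polytope $P$ and $\eps \in (0, 1)$, the output $x$ of the algorithm of Theorem~\ref{thm:main_result} obeys the following for every set $S$ with $\one_S \in P$.
\begin{enumerate}
	\item[(a)] If $g$ and $h$ are non-negative and submodular, $g$ is monotone, $h$ is symmetric and $\ell$ is linear, then $\bE[G(x) + H(x) + \ell(x)] \geq (1 - e^{-1}) \cdot g(S) + \frac{1}{2} h(S) + \ell(S) - \eps m$.
	\item[(b)] For an arbitrary submodular function $f$, $\bE[F(x)] \geq f(S) - \frac{1}{2} I_f(S) - \eps m$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) holds since $\sigma_h = 0$ and $h(\varnothing) \geq 0$. For (b), Observation~\ref{obs:shapley}(c) gives
\[
	V(S) \geq \tfrac{1}{2} \cdot [f(S) + f(\varnothing) + f(\cN) - f(\cN \setminus S)] = f(S) - \tfrac{1}{2} I_f(S)
	\enspace.
	\qedhere
\]
\end{proof}

The bound on the correlation gap does not need the algorithm.

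\begin{corollary} \label{cor:correlation}
For every submodular function $f$ and random set $O$, the vector $x = \bE[\one_O]$ obeys $F(x) \geq \frac{1}{2} \cdot (\bE[f(O)] + f(\varnothing) + \sigma_f \cdot x)$. In particular, $F(x) \geq \frac{1}{2} \bE[f(O)]$ if $f$ is also non-negative and symmetric.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:key} with $S = O$, and note that $\bE[w(x) \cdot (\one_O - x)] = 0$.
\end{proof}

Both inequalities of this corollary are tight when $f$ is the cut function of a single edge and $O$ consists of a uniformly random endpoint of this edge.

We now turn to matroids, which we assume are given by an independence oracle. Both the matroid polytope and the base polytope are solvable. Given a vector $x$ in the matroid polytope (respectively, the base polytope), pipage rounding produces in polynomial time a random independent set (respectively, base) $S$ with $\bE[f(S)] \geq F(x)$, for a non-negative submodular function $f$ that need not be monotone~\cite{CCPV11,V13}. Adding a constant to $f$ shows that non-negativity is not needed either. Hence, for these polytopes, Theorem~\ref{thm:main_result} and Corollary~\ref{cor:polytopes} hold with a feasible set as the output. In the next two corollaries the additive error can also be absorbed into the approximation ratio.

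\begin{corollary} \label{cor:symmetric}
For every $\eps \in (0, 1)$, there is a randomized $(1/2 - \eps)$-approximation algorithm, running in time polynomial in $n$ and $1/\eps$, for maximizing a non-negative symmetric submodular function $f$ over the independent sets of a matroid. The same is true for maximization over the bases of a matroid.
\end{corollary}
\begin{proof}
Let $OPT$ be an optimal solution. By Corollary~\ref{cor:polytopes}(a), used with $\eps/4$, it suffices to show that $m \leq 4f(OPT)$. Symmetry gives $f(u \mid \varnothing) - f(u \mid \cN - u) = 2f(u \mid \varnothing) \leq 2f(\{u\})$, so we only need to prove $f(\{u\}) \leq 2f(OPT)$ for every free element $u$.

In the case of independent sets this is clear because $\{u\}$ is feasible. In the case of bases, $u$ belongs to some base $B$ and is missing from another. By the exchange property, there is a base $B' = B - u + v$ with $v \notin B$. Then, the symmetry, submodularity and non-negativity of $f$ imply
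\[
	2f(OPT) \geq f(B) + f(B') = f(B) + f(\cN \setminus B') \geq f(B \setminus B') = f(\{u\})
	\enspace.
	\qedhere
\]
\end{proof}

We say that a submodular function $f$ has \emph{Shapley curvature} at most $c \in [0, 1]$ if $f(\varnothing) \geq 0$ and
\[
	\sigma_f(u) \geq (1 - c) \cdot f(u \mid \varnothing) \geq 0
	\qquad \text{for every $u \in \cN$.}
\]
Such a function is non-negative by Observation~\ref{obs:shapley}(c). For $c = 1$ the displayed condition only asks the Shapley values to be non-negative, which is true for every sum of monotone and symmetric functions.

\begin{corollary} \label{cor:curvature}
For every $\eps \in (0, 1)$, there is a randomized $(1 - c/2 - \eps)$-approximation algorithm, running in time polynomial in $n$ and $1/\eps$, for maximizing a submodular function $f$ of Shapley curvature at most $c \in [0, 1]$ over the independent sets of a matroid. The algorithm does not need to know $c$.
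\end{corollary}
\begin{proof}
By submodularity,
\[
	\sigma_f(OPT) \geq (1 - c) \cdot \sum_{u \in OPT} f(u \mid \varnothing) \geq (1 - c) \cdot [f(OPT) - f(\varnothing)]
	\enspace,
\]
and thus, $V(OPT) \geq (1 - c/2) \cdot f(OPT)$. To bound $m$, note that an element $u$ is last in a random order with probability $1/n$. Hence,
\[
	0 \leq \sigma_f(u) \leq (1 - n^{-1}) \cdot f(u \mid \varnothing) + n^{-1} \cdot f(u \mid \cN - u)
	\enspace,
\]
which implies $f(u \mid \varnothing) - f(u \mid \cN - u) \leq n \cdot f(u \mid \varnothing) \leq n \cdot f(\{u\})$. Since $\{u\}$ is independent for every free element $u$, we get $m \leq n \cdot f(OPT)$. The corollary follows by using Theorem~\ref{thm:main_result} with $\eps / n$ and rounding.
\end{proof}

\section{Tightness} \label{sec:tightness}

The coefficient $1 - e^{-1}$ in Theorem~\ref{thm:main_result} is optimal by~\cite{NW78}. In this section we show that the coefficient $1/2$ is optimal as well, however large the linear component is. The case $c = 1$ of the following theorem is due to Feige et al.~\cite{FMV11}, and the rest is obtained by small modifications of their construction.

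\begin{theorem} \label{thm:hardness}
Consider randomized algorithms that make $2^{o(n)}$ value queries to a non-negative submodular function $f$ and output a set $A$ obeying the cardinality constraint $|A| \leq n/2$.
\begin{enumerate}
	\item[(a)] For constants $c \in (0, 1]$ and $\eps > 0$, no such algorithm achieves the ratio $1 - c/2 + \eps$ for all functions of Shapley curvature at most $c$. This holds even for symmetric functions if $c = 1$, and even for monotone functions if $c \leq 1/2$.
	\item[(b)] For a constant $\gamma < 1/2$, no such algorithm guarantees $\bE[f(A)] \geq f(S) - \gamma \cdot I_f(S) - m$ for all $f$ and all feasible sets $S$.
\end{enumerate}
\end{theorem}

Fix a small constant $\tau \in (0, 1/2)$, an even $n \geq 1/\tau$, a value $\lambda \geq 0$ and a sign $\theta \in \{-1, 1\}$. For a set $O$ of size $n/2$, let $D(S) = |S \cap O| - |S \setminus O|$, and define
\[
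	f_O(S) = |S| \cdot (n - |S|) + \lambda |S| + \varphi(D(S))
	\enspace,
	\quad \text{where} \quad
	\varphi(z) = (z - \tau n)_+^2 + \theta \cdot (-z - \tau n)_+^2
\]
and $(z)_+ = \max\{z, 0\}$. Note that $f_O(O) = n^2/4 + \lambda n / 2 + (1/2 - \tau)^2 n^2$.

\begin{lemma} \label{lem:hidden}
The function $f_O$ is non-negative and submodular. Moreover, for every algorithm that makes at most $Q$ value queries and outputs a set $A$ of size at most $n/2$, there is a set $O$ for which $\bE[f_O(A)] \leq n^2/4 + \lambda n / 2 + n^2 (Q + 1) e^{-\tau^2 n}$.
\end{lemma}
\begin{proof}
Since $D(\cN \setminus S) = -D(S)$, we have $|D(S)| \leq \min\{|S|, n - |S|\}$. Therefore, $|\varphi(D(S))| \leq |S| \cdot (n - |S|) \leq n^2/4$, which gives non-negativity. For distinct elements $u, v \notin S$, the first two terms of $f_O$ contribute $-2$ to $f_O(u \mid S + v) - f_O(u \mid S)$. The third term contributes at most $2$ because $\varphi'$ is $2$-Lipschitz and every element changes $D$ by $\pm 1$. Thus, $f_O$ is submodular.

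Now choose $O$ uniformly at random. By Hoeffding's inequality for sampling without replacement~\cite{H63}, every fixed set $S$ obeys $\Pr[|D(S)| > \tau n] \leq 2e^{-\tau^2 n}$. Fix the random choices of the algorithm, and run it on the function $|S| \cdot (n - |S|) + \lambda |S|$, which does not depend on $O$. With probability at least $1 - 2(Q + 1) e^{-\tau^2 n}$, the term $\varphi(D(\cdot))$ vanishes on all the queries and on the output of this execution. When that happens, the execution on $f_O$ is identical, and its output is worth at most $n^2/4 + \lambda n / 2$. In any other case the output is worth at most $n^2/4$ more than that. This proves the bound on average over $O$, and hence also for some $O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Since $\tau n \geq 1$, every element $u$ obeys $f_O(u \mid \varnothing) = \lambda + n - 1$ and $f_O(u \mid \cN - u) = \lambda - (n - 1)$. Additionally, the last term in the bound of Lemma~\ref{lem:hidden} is $o(1)$ for $Q = 2^{o(n)}$.

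For (a), choose $\theta = 1$ and $\lambda = (n - 1)(1 - c)/c$. Then $f_O$ is the sum of a symmetric function and $\lambda |S|$, so Observation~\ref{obs:shapley} gives $\sigma_{f_O}(u) = \lambda = (1 - c) \cdot f_O(u \mid \varnothing)$. Hence, the Shapley curvature of $f_O$ is at most $c$. The function is symmetric if $c = 1$, and it is monotone if $c \leq 1/2$ because then $\lambda \geq n - 1$. By Lemma~\ref{lem:hidden}, the ratio of the algorithm is at most
\[
	\frac{1/4 + (1 - c)/(2c)}{1/4 + (1 - c)/(2c) + (1/2 - \tau)^2} + o(1)
	\enspace,
\]
and the first term tends to $1 - c/2$ as $\tau$ tends to $0$.

For (b), choose $\theta = -1$ and $\lambda = 0$. Then $\varphi$ is odd, and so $I_{f_O}(O) = n^2/2$. Moreover, $m = 2(n - 1)$. The guarantee for $S = O$ would therefore require
\[
	\bE[f_O(A)] \geq n^2/4 + [(1/2 - \tau)^2 - \gamma/2] \cdot n^2 - 2(n - 1)
	\enspace.
\]
Since $\gamma < 1/2$, this contradicts Lemma~\ref{lem:hidden} when $\tau$ is small enough and $n$ is large enough.
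\end{proof}

Finally, one may ask whether a different average of the marginal contributions could give a better linear component. Let $\mu_k(u)$ be the average of $f(u \mid S)$ over the sets $S \subseteq \cN - u$ of size $k$. Given a probability vector $\pi = (\pi_0, \dotsc, \pi_{n - 1})$, define $\sigma^\pi_f(u) = \sum_k \pi_k \mu_k(u)$. These are the semivalues of~\cite{DNW81}. The Shapley value corresponds to the uniform vector $\pi$, while the usual curvature corresponds to $\pi_{n - 1} = 1$. The next observation shows that the Shapley value is the largest semivalue that can appear in a guarantee like~\eqref{eq:intro}, even if running time is ignored.

\begin{observation}
Fix $\pi$ and $\alpha < 1$. Assume that for every submodular function $f$, polytope $P$ and set $S$ with $\one_S \in P$ there is a vector $x \in P$ such that $F(x) \geq \alpha \cdot f(S) + (1 - \alpha) \cdot [f(\varnothing) + \sigma^\pi_f(S)]$. Then, $\sigma^\pi_f(u) \leq \sigma_f(u)$ for every submodular function $f$ and element $u$.
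\end{observation}
\begin{proof}
For $1 \leq j \leq n$, apply the assumption with $P = \{\one\}$, $S = \cN$ and the function $\min\{|\cdot|, j\}$. This gives $n \cdot \sum_{k < j} \pi_k \leq j$, which means that $\pi$ stochastically dominates the uniform distribution. The observation follows since $\mu_k(u)$ is non-increasing in $k$ for every submodular function.
\end{proof}

\appendix
\section{Formal Proof of Theorem~\ref{thm:main_result}} \label{app:formal}

This appendix removes the two simplifying assumptions of Section~\ref{sec:algorithm}. Algorithm~\ref{alg:formal} replaces the weights $w_u$ with unbiased estimates, each computed from a constant number of value queries. It also replaces the projection with a sequence of Frank--Wolfe steps~\cite{FW56}, a device known from projection-free online optimization (see, for example,~\cite{GK22}). As before, we assume $\ell = 0$.

\begin{algorithm}[h]
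\caption{\textsf{Shapley Ascent -- Formal}($g, h, P, \eps$)} \label{alg:formal}
\DontPrintSemicolon
Let $y^{(1)}$ be a vector of $P$ maximizing $q \cdot y^{(1)}$. If $m = 0$, return this vector.\\
Let $\eta \gets \eps / (2nm)$, $T \gets \lceil 4n^2 / \eps^2 \rceil$ and $\delta \gets \eps^2 / (4n)$.\\
\For{$i = 1$ \KwTo $T$}
{
	Draw $t$ uniformly from $[0, 1]$.\\
	Draw $R_1 \gets \RSet(t y^{(i)})$, $R_2 \gets \RSet(t y^{(i)} + (1 - t) \cdot \one)$ and $R_3 \gets \RSet(t \cdot \one)$.\\
	Let $d^{(i)} \gets q$.\\
	\ForEach{free element $u$}
	{
		$d^{(i)}_u \gets e^{t - 1} g(u \mid R_1 - u) + \frac{1}{2} [(1 - y^{(i)}_u) h(u \mid R_1 - u) + y^{(i)}_u h(u \mid R_2 - u) + h(u \mid R_3 - u)]$.
	}
	Let $p \gets y^{(i)} + \eta \cdot d^{(i)}$ and $z \gets y^{(i)}$.\\
	\While{a vector $v \in P$ maximizing $(p - z) \cdot v$ obeys $(p - z) \cdot (v - z) > \delta$}
	{
		Update $z \gets z + (\delta / n) \cdot (v - z)$.
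	}
	Let $y^{(i + 1)} \gets z$.
}
\Return{$y^{(i)}$ for a uniformly random $i \in \{1, \dotsc, T\}$}.
\end{algorithm}

The case $m = 0$ was handled in Section~\ref{sec:algorithm} without using either assumption, so we assume $m > 0$. Every update of $z$ takes a convex combination of two vectors of $P$, and thus, all the vectors $y^{(i)}$ belong to $P$.

\begin{observation} \label{obs:unbiased}
For every $1 \leq i \leq T$, it always holds that $d^{(i)} - q \in [0, m]^\cN$. Moreover, $\bE[d^{(i)}_u \mid y^{(i)}] = w_u(y^{(i)})$ for every free element $u$.
\end{observation}
\begin{proof}
For a free element $u$, the first term of $d^{(i)}_u$ lies in $[0, g(u \mid \varnothing)]$. The second term is a convex combination of marginal contributions of $u$ with respect to $h$, all of which lie in $[q_u, h(u \mid \varnothing)]$. This proves the first claim. For the second, condition also on $t$. Each marginal contribution then has as its expectation the corresponding partial derivative of $G$ or $H$, and integrating over $t$ gives the definition of $w_u(y^{(i)})$.
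\end{proof}

\begin{lemma} \label{lem:time}
Algorithm~\ref{alg:formal} makes $O(n^3 / \eps^2)$ value queries and $O(n^5 / \eps^5)$ linear optimizations over $P$.
\end{lemma}
\begin{proof}
Each one of the $T$ iterations makes $O(n)$ value queries. To bound the number of linear optimizations, consider an update of $z$ to $z' = z + (\delta / n) \cdot (v - z)$. Since $(p - z) \cdot (v - z) > \delta$ and $\|v - z\|^2 \leq n$,
\[
	\|p - z'\|^2
	=
	\|p - z\|^2 - \frac{2\delta}{n} \cdot (p - z) \cdot (v - z) + \frac{\delta^2}{n^2} \cdot \|v - z\|^2
	\leq
	\|p - z\|^2 - \frac{\delta^2}{n}
	\enspace.
\]
In particular, the inner loop terminates. Let $k_i$ be the number of updates that it makes during iteration $i$, and let $\Delta^{(i)} = y^{(i + 1)} - y^{(i)}$. Then,
\[
	\frac{k_i \delta^2}{n}
	\leq
	\|\eta \cdot d^{(i)}\|^2 - \|\eta \cdot d^{(i)} - \Delta^{(i)}\|^2
	\leq
	2\eta \cdot d^{(i)} \cdot \Delta^{(i)}
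	\leq
	2\eta \cdot q \cdot \Delta^{(i)} + 2\eta nm
	=
	2\eta \cdot q \cdot \Delta^{(i)} + \eps
	\enspace.
\]
The terms $q \cdot \Delta^{(i)}$ add up to $q \cdot (y^{(T + 1)} - y^{(1)}) \leq 0$. Hence, $\sum_{i = 1}^T k_i \leq \eps n T / \delta^2 = O(n^5 / \eps^5)$. Apart from one linear optimization per update, the algorithm makes only $O(T + n)$ others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main_result}]
The output $x$ of Algorithm~\ref{alg:formal} belongs to $P$, and the running time is polynomial by Lemma~\ref{lem:time}. Fix a random set $O$ such that $o = \bE[\one_O]$ belongs to $P$. The stopping condition of the inner loop is exactly Inequality~\eqref{eq:projection}. Together with Observation~\ref{obs:unbiased}, this shows that Lemma~\ref{lem:regret} applies to every execution, and gives
\[
	\frac{1}{T} \sum_{i = 1}^T d^{(i)} \cdot (o - y^{(i)})
	\leq
	\frac{n}{2 \eta T} + \frac{\eta n m^2}{2} + \frac{\delta}{\eta}
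	\leq
	\frac{\eps m}{4} + \frac{\eps m}{4} + \frac{\eps m}{2}
	=
	\eps m
	\enspace.
\]
The vector $o - y^{(i)}$ is supported on the free elements, so Observation~\ref{obs:unbiased} also yields $\bE[d^{(i)} \cdot (o - y^{(i)})] = \bE[w(y^{(i)}) \cdot (o - y^{(i)})]$. Therefore, by Inequality~\eqref{eq:key_expected},
\begin{align*}
	\bE[G(x) + H(x)]
	={} &
	\frac{1}{T} \sum_{i = 1}^T \bE[G(y^{(i)}) + H(y^{(i)})]\\
	\geq{} &
	\bE[V(O)] - \frac{1}{T} \sum_{i = 1}^T \bE[d^{(i)} \cdot (o - y^{(i)})]
	\geq
	\bE[V(O)] - \eps m
	\enspace.
	\qedhere
\end{align*}
\end{proof}

\end{document}
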